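\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}

\newcommand{\RR}{\mathbb{R}}
\renewcommand{\SS}{\mathbb{S}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\cl}{cl}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Odd faces and ranks in the max-cut SDP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
On a class of graphs, the max-cut SDP has optimal solutions of bounded rank for all real weights exactly when the treewidth is bounded. For nonnegative weights this criterion fails, because the parities of cycles matter. We find the criterion for nonnegative weights, and for any other prescribed signs, on graphs embedded in a fixed surface. The only obstruction is a grid with a row of odd cycles along one side, contained as a signed minor. The worst-case rank is polynomially related to the size of the largest such grid. We also show that, for nonnegative weights, a graph drawn with $f$ odd faces in a surface of Euler genus $g$ has an optimal solution of rank at most $f+2g+2$, while some planar graphs require rank at least $f/2+1$. Both upper bounds come from an excluded-minor bound that holds for all graphs.

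\emph{Keywords:} Max-cut, Semidefinite program, Rank, Signed minor, Planar graph, Clique sum
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $G=(V,E)$ be a graph on $n$ vertices with edge weights $w_{ij}$. The \emph{max-cut problem} is to split $V$ into two parts so that the total weight of the edges between them is as large as possible. The approximation algorithm of Goemans and Williamson \cite{GW} starts by solving the \emph{max-cut SDP}
\begin{align*}
\max_{X\in\SS^n}\quad &\frac12\sum_{ij\in E}w_{ij}(1-X_{ij})\\
\text{s.t.}\quad &X_{ii}=1\text{ for }i\in V,\qquad X\succeq0,
\end{align*}
where $\SS^n$ is the space of real symmetric $n\times n$ matrices. An optimal solution of rank~1 is a maximum cut. One of rank $r$ is an optimal arrangement of unit vectors in $\RR^r$. Lov\'asz asked for combinatorial conditions that guarantee low rank solutions of semidefinite relaxations; see \cite[\S1.2]{NLV}.

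Hong, Lee and Wei \cite{HLW} examined these ranks for cycles and for small clique sums. Their experiments show that positive weights and arbitrary weights can behave very differently. A square grid makes the difference extreme. It is bipartite, so nonnegative weights always admit a rank~1 solution, whereas weights of both signs can force arbitrarily large rank on large grids \cite{NLV}.

In this paper we ask which graphs have a low rank solution for \emph{all nonnegative weights}. We answer this for planar graphs, and more generally for graphs on any fixed surface. There is a single family of obstructions, and the size of the largest obstruction in a graph determines its worst-case rank up to a polynomial (Theorem~\ref{thm:main}).

We also determine how the rank depends on the number $f$ of faces of odd length, which are called frustrated plaquettes in the theory of spin glasses. The largest rank that can be forced on a planar graph with $f$ such faces lies between $f/2+1$ and $f+2$, however large the graph is (Theorems~\ref{thm:faces} and~\ref{thm:tight}). The upper bounds rest on a statement that needs no surface: high rank forces a simple signed minor (Theorem~\ref{thm:general}).

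\subsection*{Related work}
Rank at most $\sqrt{2n}$ always suffices \cite{Pataki}, and so does treewidth plus one \cite{LV}. Nagy, Laurent and Varvitsiotis \cite{NLV} call the worst-case rank for arbitrary weights the extreme Gram dimension. They show that it is minor monotone and unbounded on planar graphs. By the grid theorem \cite{RST}, it is therefore bounded exactly when the treewidth is. Ranks for random instances are studied in \cite{BN}.

For prescribed signs, the closest work concerns the smallest ranks. Arav, Hall, Li and van der Holst \cite{AHLH} characterize the signed graphs for which the signed version of Colin de Verdi\`ere's parameter $\nu$ \cite{CdV} is at most two. Planar graphs with two odd faces are one of their basic classes. Tanigawa \cite{Tanigawa} obtains low rank completions for signed graphs with no odd $K_4$ minor. We know of no earlier characterization of bounded rank for prescribed signs, even for planar graphs.

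Theorem~\ref{thm:faces} has continuous forerunners. Cheng \cite{Cheng} bounded eigenvalue multiplicities on surfaces by counting nodal lines. Helffer, M.~and T.~Hoffmann-Ostenhof and Owen \cite{HHOO} bounded the ground state multiplicity of a planar domain with half-integer magnetic fluxes linearly in the number of holes. Our treatment of supports follows van der Holst \cite{Holst}. Grids with parity defects also occur as obstructions in the theory of odd minors \cite{Reed,GoW}. Other borrowed ideas are credited where they are used.

\subsection*{Structure}
Section~\ref{sec:background} collects definitions and known tools. Section~\ref{sec:results} states the theorems, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:future} describes what remains open.

\section{Background}\label{sec:background}

\subsection{Max-cut SDP}
A \emph{dual feasible} matrix is a matrix $S\succeq0$ with $S_{ij}=w_{ij}/4$ on edges, zeros on non-edges, and any diagonal. By strong duality \cite{VB}, a feasible $X$ is optimal if and only if $SX=0$ for some dual feasible $S$. This $S$ then satisfies $SX'=0$ for every optimal $X'$.

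\subsection{Signed graphs}
In a \emph{signed graph}, every edge is declared \emph{odd} or \emph{even}. Parallel edges are allowed, and their weights add. A \emph{double edge} is a parallel pair with one edge of each parity. A cycle is odd if it has an odd number of odd edges. We regard an ordinary graph as a signed graph with all edges odd.

\begin{definition}
Weights are \emph{admissible} if they are nonnegative on odd edges and nonpositive on even edges. We write $\rho(G)$ for the least $r$ such that, for all admissible weights, the max-cut SDP has an optimal solution of rank at most $r$.
\end{definition}

By compactness, the weights admitting an optimal solution of rank at most $r$ form a closed set. So for an ordinary graph with the positive random weights of \cite{HLW}, $\rho(G)$ is the largest value that the least optimal rank takes with positive probability.

\emph{Switching} at a vertex changes the parity of all edges at that vertex. A \emph{signed minor} is obtained by switching, deleting vertices and edges, and contracting even edges; loops are discarded. A subgraph without odd cycles can be made entirely even by switching. In particular, any forest can be contracted, and the parities of the surviving cycles do not change. From now on, a minor of a signed graph means a signed minor.

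\begin{lemma}\label{lem:minor}
If $H$ is a minor of $G$, then $\rho(H)\le\rho(G)$.
\end{lemma}

\begin{proof}
Deletion corresponds to zero weights. Switching at $i$ corresponds to negating row and column $i$ of $X$. To contract an even edge $ij$, give it weight $-N$ and let $N\to\infty$. Optimal solutions of rank at most $\rho(G)$ have a limit point. It satisfies $X_{ij}=1$ and is optimal for the contracted graph.
\end{proof}

\subsection{Clique sums and tree decompositions}
A \emph{tree decomposition} of a graph is a family of vertex sets, called \emph{bags}, indexed by the nodes of a tree. Every edge must lie in a bag, and the bags containing a given vertex must form a nonempty subtree. It presents the graph as a subgraph of a clique sum of complete graphs on the bags. We write $N(C)$ for the set of vertices outside $C$ with a neighbor in $C$.

A \emph{stress matrix} of a simple signed graph is a matrix $S\succeq0$ whose off-diagonal entries are positive on odd edges, negative on even edges, and zero elsewhere. Take a matrix whose columns form a basis of $\ker S$. Its rows $v_i$ are a \emph{kernel representation} of $S$. For a vertex set $Y$, put
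\[
\rk Y=\dim\operatorname{span}\{v_i:i\in Y\}.
\]
The vector $v_j$ lies in this span exactly when every $x\in\ker S$ that vanishes on $Y$ also vanishes at $j$.

The next lemma is the usual gluing argument for clique sums \cite{LV,HLW}.

\begin{lemma}\label{lem:fold}
Let $r\ge1$. Suppose that for every $2$-connected simple subgraph $H$ of $G$ and every stress matrix of $H$, there is a tree decomposition of $H$ with $\rk Y\le r$ for each bag $Y$. Then $\rho(G)\le r$.
\end{lemma}

\begin{proof}
Fix admissible weights. Replace each parallel class by one of its edges carrying the total weight, and delete edges of weight zero. Solutions for different blocks can be rotated to agree at cut vertices, and a single edge has a rank~1 solution. So assume that the graph is $2$-connected.

An optimal dual matrix $S$ is now a stress matrix. If $X$ is optimal, its columns lie in $\ker S$. Its principal submatrix on each bag is therefore a Gram matrix of vectors in $\RR^r$. Working outward from a root, apply an orthogonal map to each bag so that it agrees with its parent on their common vertices. The resulting unit vectors in $\RR^r$ have inner product $X_{ij}$ on every edge, so they are optimal.
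\end{proof}

\subsection{Surfaces and walls}
Suppose a nonempty graph is embedded in a closed surface of Euler genus $g$. By Euler's formula, at least $2-g-|V|+|E|$ of its faces are open discs. If the graph is simple, then $|E|\le3(|V|+g)$. If it is also bipartite, then $|E|\le2(|V|+g)$.

A face is \emph{odd} if its boundary has an odd number of odd edges, counted with multiplicity. An \emph{odd disc} is a closed disc in the surface bounded by an odd cycle. Adding face boundaries modulo~2 shows that every odd disc contains an odd face.

An \emph{$h$-wall} is a subdivision of the hexagonal grid with $h$ horizontal and $h$ vertical paths. Its hexagons are called \emph{bricks}. We use the following form of the polynomial grid theorem \cite{CT}. A version without the polynomial bound is in \cite{RST}.

\begin{theorem}[{\cite[Theorem 4.2]{TW}}]\label{thm:wall}
There is a polynomial $p$ with the following property. Let $h\ge3$ and $W\subseteq V(G)$. Suppose that for every set $X$ of at most $p(h)$ vertices, $G-X$ has a component $\beta(X)$ containing more than $2|W|/3$ vertices of $W$. Then $G$ contains an $h$-wall such that, whenever $|X|<h$, every horizontal or vertical path of the wall that avoids $X$ lies in $\beta(X)$.
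\end{theorem}

\section{Solutions and ranks for classes of signed graphs}\label{sec:results}

\subsection{A bound for all graphs}
Let $K^=_{2,m}$ be the signed graph with vertices $a,d,z_1,\dots,z_m$, in which each $z_i$ is joined to $a$ by one edge and to $d$ by a double edge. Let $m(G)$ be the largest $m$ such that $K^=_{2,m}$ is a minor of $G$, or $0$ if there is none.

\begin{theorem}\label{thm:general}
Every signed graph satisfies $\rho(G)\le m(G)+2$.
\end{theorem}

\subsection{Graphs with few odd faces}

\begin{theorem}\label{thm:faces}
If a signed graph $G$ is embedded with $f$ odd faces in a surface of Euler genus $g$, then
\[
\rho(G)\le f+2g+2.
\]
\end{theorem}

\begin{example}
The cylindrical grid formed by $t$ concentric cycles of length $2t+1$ has treewidth at least $t$, and it has $t$ disjoint odd cycles. Only two of its faces are odd. So it has an optimal solution of rank at most~4 for all nonnegative weights. The same bound holds for every quadrangulation of the projective plane.
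\end{example}

The number of odd faces is always even. For each possible value, the planar bound is tight within a factor of two.

\begin{theorem}\label{thm:tight}
For every $r\ge2$ there is an ordinary plane graph $G$ with maximum degree at most~4, with $O(r^2)$ vertices and exactly $2r-2$ odd faces, such that $\rho(G)\ge r$.
\end{theorem}

These graphs reach the order of the general bound $\sqrt{2n}$ with only $O(\sqrt n)$ odd faces.

\subsection{Bounded rank on a fixed surface}
Many odd faces do not by themselves force high rank, as a vertex sum of triangles shows. What matters is whether many of them are attached to one large grid.

\begin{definition}
The signed graph $O_k$ is the $k\times k$ grid with all edges even, together with an odd edge parallel to each edge of its top row. Let $k(G)$ be the largest $k$ such that $O_k$ is a minor of $G$.
\end{definition}

\begin{theorem}\label{thm:main}
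There is an absolute constant $c$ such that every signed graph $G$ embeddable in a surface of Euler genus $g$ satisfies
\[
\sqrt{k(G)}-2\ \le\ \rho(G)\ \le\ \bigl(k(G)+g+1\bigr)^{c}.
\]
The lower bound holds for all signed graphs.
\end{theorem}

The following is an immediate consequence.

\begin{corollary}\label{cor:main}
Let $\mathcal G$ be a class of signed graphs embeddable in one fixed surface. Then $\rho$ is bounded on $\mathcal G$ if and only if some $O_k$ is a minor of no member of $\mathcal G$. If $\mathcal G$ is closed under minors and $\rho$ is unbounded on it, then for infinitely many $n$ it contains an $n$-vertex graph with $\rho\ge n^{1/4}-2$.
\end{corollary}

\section{Proofs}\label{sec:proofs}

\subsection{General lemma on kernels}
Theorem~\ref{thm:general} follows from Lemma~\ref{lem:fold} and the next statement. The kernel of a stress matrix may be very large. We only bound the part of it seen by one bag.

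\begin{lemma}\label{lem:kernel}
Let $S$ be a stress matrix of a connected simple signed graph $G$. Then $G$ has a tree decomposition with $\rk Y\le m(G)+2$ for every bag $Y$.
\end{lemma}

\begin{proof}
Write $x_R$ for the vector that agrees with $x$ on $R$ and is zero elsewhere. We repeatedly use that
\begin{equation}\label{eq:restrict}
x\in\ker S\ \text{ and }\ x|_{N(R)}=0\quad\Longrightarrow\quad x_R\in\ker S.
\end{equation}
Indeed, $x_R^TSx_R=x_R^TSx=0$, and $S\succeq0$.

Number the vertices $1,\dots,n$ in breadth-first order. For $0\le j\le n$, let $K_j=\{1,\dots,j\}$. Let $U_j$ be the union of the supports of the kernel vectors that vanish on $K_j$. Then $U_0\supseteq\dots\supseteq U_n=\emptyset$. We claim that every component $C$ of $G[U_j]$ satisfies
\begin{equation}\label{eq:boundary}
\rk N(C)\le m(G)+1.
\end{equation}
For $j=0$ this rank is zero, so let $1\le j<n$.

A generic kernel vector vanishing on $K_j$ has support $U_j$. By \eqref{eq:restrict}, some $x\in\ker S$ has support exactly $C$. After switching, we may assume $x>0$ on $C$.

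The even edges of $G[C]$ form a connected spanning subgraph. Otherwise $C$ splits into nonempty sets $A,B$ joined only by odd edges. There is at least one such edge, so
\[
x_A^TSx_A=-x_A^TSx_B<0,
\]
which is impossible. Moreover, for $z\in N(C)$, the equation $(Sx)_z=0$ shows that $z$ has both an even and an odd edge to $C$. Thus $C$ can be contracted to one vertex $d$ that is joined to every vertex of $N(C)$ by a double edge.

Let $u$ be the first vertex with a neighbor outside $K_j$, and let $P=\{1,\dots,u\}$. Because the order is breadth-first, $P$ is connected and every vertex of $K_j\setminus P$ has a neighbor in $P$. Also $P\cap N(C)\subseteq\{u\}$.

Take a largest family of disjoint $K_j$--$N(C)$ paths in $G-C$, allowing paths of length zero. Discard the path ending at $u$, if there is one, and let $z_1,\dots,z_m$ be the ends in $N(C)$ of the others. The union of $P$ with these paths, minus the vertices $z_i$, is connected and adjacent to every $z_i$. Contracting it to a vertex $a$ gives a $K^=_{2,m}$ minor. By Menger's theorem, some $W\subseteq V\setminus C$ with $|W|\le m(G)+1$ meets all $K_j$--$N(C)$ paths in $G-C$.

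Let $R$ be the component of $G-W$ containing $C$. It avoids $K_j$, and $N(C)\subseteq R\cup W$. Suppose $y\in\ker S$ vanishes on $W$. Then $y_R$ is a kernel vector vanishing on $K_j$. Its support lies in $U_j$ and so avoids $N(C)$. Hence $y$ vanishes on $N(C)$. This proves \eqref{eq:boundary}.

We now form the decomposition. The root has bag $V\setminus U_0$, of rank zero. The other nodes are the pairs $(j,C)$ with $C$ a component of $G[U_j]$. For $j\ge1$, the parent of $(j,C)$ is the pair $(j-1,C')$ with $C\subseteq C'$. For $j=0$ the parent is the root. The bag of $(j,C)$ is
\[
N(C)\cup(C\setminus U_{j+1}).
\]
Since $N(C)$ lies in the parent's bag, this is a tree decomposition.

Suppose a kernel vector $y$ vanishes on $N(C)$ and at the vertex $j+1$. Then $y_C$ is a kernel vector vanishing on $K_{j+1}$, so $y$ vanishes on the whole bag. The bag therefore has rank at most $\rk N(C)+1$.
\end{proof}

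\subsection{Graphs with few odd faces}

\begin{lemma}\label{lem:discs}
A signed graph $G$ embedded in a surface of Euler genus $g$ has at least $m(G)-2g$ odd discs with disjoint interiors.
\end{lemma}

\begin{proof}
Let $m=m(G)\ge1$. The minor $K^=_{2,m}$ inherits an embedding. It has $m+2$ vertices and $3m$ edges, so it has $D\ge2m-g$ disc faces. Let $D_2$ of them be bounded by double edges. The others have length at least~4, so
\[
6m\ge2D_2+4(D-D_2).
\]
Hence $D_2\ge m-2g$. Undoing the contractions turns these faces into the required odd discs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:faces}]
Each odd disc contains an odd face, so $m(G)\le f+2g$. Apply Theorem~\ref{thm:general}.
\end{proof}

\subsection{A certificate for high rank}
Write $u\odot v=uv^T+vu^T$. Let $S$ be a stress matrix of corank $r$ with kernel representation $(v_i)$, and let $E_0$ be a set of edges. Call $S$ \emph{rigid on $E_0$} if
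\[
\{v_i\odot v_i:i\in V\}\cup\{v_i\odot v_j:ij\in E_0\}\quad\text{spans }\SS^r.
\]
For $E_0=E$ this is the strong Arnold property of \cite{CdV}.

\begin{lemma}\label{lem:certificate}
Suppose $H$ has a stress matrix of corank $r$ that is rigid on $E_0$. Let $H'$ arise by replacing each edge of $E_0$ by a two-edge path of the same parity. Then $\rho(H')\ge r$.
\end{lemma}

\begin{proof}
For $ij\in E_0$, let $z$ be the new vertex. Put $\sigma=1$ if $ij$ is even and $\sigma=-1$ if it is odd. Add
\[
|S_{ij}|\,(x_z-x_i-\sigma x_j)^2
\]
to the form $x^TSx$. This cancels the entry at $ij$. Doing so for all of $E_0$ gives a stress matrix $S'$ of $H'$, up to switching. It has corank $r$, and $v_z=v_i+\sigma v_j$. The matrices $v_iv_i^T$, over all vertices of $H'$, now span $\SS^r$.

Delete the vertices with $v_i=0$, and multiply row and column $i$ of $S'$ by $|v_i|$. The result is dual feasible for admissible weights on a subgraph of $H'$. It annihilates the Gram matrix of the unit vectors $v_i/|v_i|$, so it annihilates every optimal solution.

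Take any optimal solution, undo the scaling, and pad it with zeros. Since $S'\succeq0$, the resulting matrix has its columns in $\ker S'$. Its entries are thus $v_i^TQv_j$ for some $Q\in\SS^r$, and $v_i^TQv_i=|v_i|^2$ for all $i$. The spanning property gives $Q=I$, so the rank is $r$.
\end{proof}

\subsection{High rank from few odd faces}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Define a plane signed graph $T_r$ with $r$ rows. Row $k$ is a path on the $2k-1$ vertices
\[
p^k_1,\ \dots,\ p^k_{k-1},\ \ p^k_k=q^k_k,\ \ q^k_{k-1},\ \dots,\ q^k_1.
\]
For $j\le k<r$, add the edges $p^k_jp^{k+1}_j$ and $q^k_jq^{k+1}_j$. The edges $q^k_kq^k_{k-1}$ with $2\le k\le r$ are odd, and all others are even. Each odd edge lies on two faces, and no face has two odd edges. So there are $2r-2$ odd faces.

It suffices to find a stress matrix of $T_r$ of corank $r$ that is rigid on all edges. We can then apply Lemma~\ref{lem:certificate} and replace every even edge by a path of two odd edges. This preserves the parity of each face and does not decrease $\rho$.

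We prove more by induction on $k$. For every $\eta>0$, the graph $T_k$ has such a matrix of corank $k$ with a kernel representation in which $v(p^k_j)$ and $v(q^k_j)$ are within $\eta$ of the unit vector $e_j$, for all $j\le k$. Thus the two halves of the last row are nearly mirror images. The next row will subtract one half from the other, which frees a new dimension.

For $k=1$ take $S=0$. Suppose $S$ is given for $T_k$ with $\eta$ small, and abbreviate $p_j=p^k_j$ and $q_j=q^k_j$. There is a vector $b^0$ close to $(1,\dots,1)$ with
\[
\sum_jb^0_jv(q_j)=\sum_jv(p_j).
\]
Use variables $x$ on $T_k$, variables $\xi_j,\zeta_j$ at $p^{k+1}_j,q^{k+1}_j$ for $j\le k$, and a variable $t$ at the center of the new row. Put $\xi_{k+1}=t$ and $\zeta_{k+1}=-t$. Consider the form
\begin{multline*}
x^T(S+\Delta)x+\tau t^2\\
+\varepsilon\sum_{j=1}^k\Bigl[(\xi_j-\xi_{j+1})^2+(\zeta_j-\zeta_{j+1})^2-2\xi_jx(p_j)-2b_j\zeta_jx(q_j)\Bigr].
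\end{multline*}
Here $\varepsilon>0$, the vector $b$ is near $b^0$, and $\Delta$ is a small symmetric matrix supported on the diagonal and edges of $T_k$. The off-diagonal entries have the signs required for $T_{k+1}$.

Let $\alpha_l=\sum_{j\le l}x(p_j)$ and $\gamma_l=\sum_{j\le l}b_jx(q_j)$. Completing squares turns the form into
\begin{multline}\label{eq:form}
\varepsilon\sum_{l=1}^k\Bigl[(\xi_l-\xi_{l+1}-\alpha_l)^2+(\zeta_l-\zeta_{l+1}-\gamma_l)^2\Bigr]\\
+x^TS'x-2\varepsilon t(\alpha_k-\gamma_k)+\tau t^2,
\end{multline}
where $x^TS'x=x^T(S+\Delta)x-\varepsilon\sum_l(\alpha_l^2+\gamma_l^2)$.

Near $S$, the positive semidefinite matrices of corank $k$ form a manifold. Its normal space at $S$ consists of the matrices $(v_i^TQv_j)_{i,j}$ with $Q\in\SS^k$. Rigidity says that the space of allowed $\Delta$ is transversal to this manifold. By the implicit function theorem, we can choose $\Delta$ smoothly in $(\varepsilon,b)$ so that $S'\succeq0$ has corank $k$ and a smooth kernel representation $v'$. At $\varepsilon=0$ we have $\Delta=0$ and $v'=v$ for all $b$.

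The vectors $v(q_j)$ form a basis. A second use of the implicit function theorem therefore gives $b=b(\varepsilon)\to b^0$ with $\sum_jb_jv'(q_j)=\sum_jv'(p_j)$. Now $\alpha_k-\gamma_k$ vanishes on $\ker S'$. So it equals $x^TS'y$ for a vector $y$ that stays bounded as $\varepsilon\to0$. With $\tau=\varepsilon^2y^TS'y$, the second line of \eqref{eq:form} becomes
\[
(x-\varepsilon ty)^TS'(x-\varepsilon ty).
\]
We have obtained a stress matrix of $T_{k+1}$ of corank $k+1$.

Use $t$ as the last coordinate on its kernel. The new center is represented exactly by $e_{k+1}$. As $\varepsilon\to0$, the old vectors tend to $(v_i,0)$, and
\[
v(p^{k+1}_j)\to\Bigl(\sum_{l=j}^k\sum_{i\le l}v(p_i),\,1\Bigr),\qquad
v(q^{k+1}_j)\to\Bigl(\sum_{l=j}^k\sum_{i\le l}b^0_iv(q_i),\,-1\Bigr).
\]
In this limit, the old vertices and edges span $\SS^k$. Modulo $\SS^k$, the edges $p_jp^{k+1}_j$ supply $v(p_j)\odot e_{k+1}$, and the new center supplies $e_{k+1}\odot e_{k+1}$. Together they span $\SS^{k+1}$. So the new matrix is rigid for small $\varepsilon$.

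Finally, as $\eta\to0$, both double sums tend to $f_j=\sum_{l=j}^k\sum_{i\le l}e_i$. The vectors $f_1,\dots,f_k$ form a basis of $\RR^k$. Change coordinates by $f_j\mapsto e_j$ and $e_{k+1}\mapsto\delta e_{k+1}$. Then multiply the vector of the new center by $1/\delta$, which amounts to a positive rescaling of its row and column. For small $\eta$, $\varepsilon$ and $\delta$, the last row is as close to the required position as we wish.
\end{proof}

\subsection{High rank on the grids $O_k$}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
By Lemma~\ref{lem:minor}, it suffices to show that $\rho(O_k)\ge r$ whenever $r\ge2$ and $r(r+1)\le k$. Let $R$ be the even grid formed by rows $3,\dots,k$. In its top row choose disjoint intervals $A_1,\dots,A_r$ with $|A_a|=2a$.

There is a positive definite stress matrix $P$ of $R$ such that, for $\Gamma=P^{-1}$, each block $\Gamma[A_a,A_b]$ with $a>b$ has rank $2b$. To see this, fix $a>b$. Join $A_b$ to a subset $A'\subseteq A_a$ by $2b$ disjoint nested paths in $R$. Take a positive definite matrix that is negative on the edges of these paths and zero at all other off-diagonal positions. In its inverse, the block $[A',A_b]$ has exactly one nonzero entry in each row and column. Hence $\det\Gamma[A',A_b]$ is a nonzero rational function of the entries of $P$, and a generic $P$ works for all pairs.

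We now choose vectors one at a time, as in the orthogonal representations of Lov\'asz, Saks and Schrijver \cite{LSS}. The vector $u_b$ will have support exactly $A_b$, and will satisfy:
\begin{enumerate}
\item $u_b^T\Gamma u_j=0$ for all $j<b$;
\item for every $a>b$, the restrictions of $\Gamma u_1,\dots,\Gamma u_b$ to $A_a$ are independent, and their span contains no coordinate vector.
\end{enumerate}
Given $u_1,\dots,u_{b-1}$, condition (1) defines a subspace of $\RR^{A_b}$ of dimension $b+1$. By (2) at the previous step, it lies in no coordinate hyperplane. To keep (2), we need $(\Gamma u_b)|_{A_a}$ to avoid the span of the earlier restrictions and $e_i$, for each $a>b$ and $i\in A_a$. Since $\Gamma[A_a,A_b]$ is injective, this excludes finitely many subspaces of dimension at most $b$. A generic choice therefore works.

Let $U$ have columns $u_1,\dots,u_r$. Add vertices $h_1,\dots,h_r$ with variables $\xi\in\RR^r$, and consider
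\[
(x-\Gamma U\xi)^TP(x-\Gamma U\xi)=x^TPx-2x^TU\xi+\xi^T(U^T\Gamma U)\xi.
\]
The matrix $U^T\Gamma U$ is diagonal. So this form is a stress matrix of corank $r$ for the graph $H$ obtained from $R$ by joining $h_a$ to $A_a$, with parities given by the signs of $u_a$. A kernel representation assigns $e_a$ to $h_a$, and row $i$ of $\Gamma U$ to the vertex $i$ of $R$.

This matrix is rigid on the set $E_0$ of new edges. Indeed, suppose $Q\in\SS^r$ is orthogonal to all the matrices in the definition. Then
\[
Q_{aa}=0\quad\text{and}\quad\sum_bQ_{ab}\,(\Gamma u_b)|_{A_a}=0\qquad\text{for all }a.
\]
Taking $a=r,r-1,\dots,1$ in turn, condition (2) and symmetry give $Q=0$.

The graph $H'$ of Lemma~\ref{lem:certificate} is a minor of $O_k$. Row~2 supplies the subdividing vertices. Switch at vertices of row~1 to give the vertical edges the required parities. The edges of row~1 are still double, so the interval above $A_a$ can be contracted along even edges to form $h_a$. Hence $\rho(O_k)\ge r$.
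\end{proof}

\subsection{Odd faces attached to a wall}
For the upper bound we show that, in a graph with no $O_k$ minor, deleting a few vertices separates the odd faces from the block that carries a given wall. We need two auxiliary lemmas. The first is a weak form of the efficient cycle lemma of Schlomberg, Thiele and Vygen \cite{STV}.

\begin{lemma}\label{lem:guards}
In a surface of Euler genus $g$, consider a nonempty family of cycles that bound distinct disc faces of a graph. Some member has a set of at most $12(g+1)$ vertices that meets every other member intersecting it.
\end{lemma}

\begin{proof}
Let there be $N$ cycles. Choose a minimal vertex set $X$ such that any two intersecting cycles share a vertex of $X$. The incidence graph between the cycles and $X$ embeds in the surface. By minimality, the vertices of $X$ have distinct neighborhoods in it, each of size at least two.

Those of degree two form the edges of a simple embedded graph on $N$ vertices, so they account for at most $6(N+g)$ incidences. If the others account for $e$ incidences, then $e\le2(N+e/3+g)$, so $e\le6(N+g)$. Some cycle therefore has at most $12(N+g)/N$ vertices in $X$.
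\end{proof}

Fix a vertex set $A$ in a graph, and let $\lambda(X)$ be the largest number of disjoint $X$--$A$ paths. This is the rank function of a matroid, known as a strict gammoid \cite{Oxley}. Write $\cl$ for its closure. A set \emph{separates} $X$ from $A$ if it meets all $X$--$A$ paths. By Menger's theorem, the least size of such a set is $\lambda(X)$.

\begin{lemma}\label{lem:separator}
For every vertex set $Z$ there is a set $Y^+$ with $|Y^+|\le3|Z|$ and the following property. Every set $F$ with $\lambda(Z\cup F)\le\lambda(Z)+1$ is separated from $A$ by $Y^+$ together with at most one further vertex.
\end{lemma}

\begin{proof}
Let $X=\cl(Z)$, and let $Y$ be a smallest set separating $X$ from $A$. Then $|Y|=\lambda(Z)$. Also $Y\subseteq X$, since $Y$ separates $X\cup Y$ from $A$.

For $y\in Y\setminus A$, take an $X$--$A$ path meeting $Y$ only in $y$, and let $y'$ be the vertex after $y$. Then $y'\notin X$. Let $X'$ be the closure of $X$ together with all the vertices $y'$. Some set $Y'$ of size at most $2|Y|$ separates $X'$ from $A$. Put $Y^+=Y\cup Y'$.

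If $F\subseteq X$, there is nothing to prove. Otherwise, a set $Y_F$ of size $|Y|+1$ separates $X\cup F$ from $A$. If $Y\subseteq Y_F$, we are done. If not, take $y\in Y\setminus Y_F$. Then $y\notin A$, and $Y_F$ also separates its neighbor $y'$ from $A$. Therefore
\[
\lambda(X\cup F\cup\{y'\})=\lambda(X)+1=\lambda(X\cup\{y'\}).
\]
So $F\subseteq X'$, and $Y'$ separates $F$ from $A$.
\end{proof}

\begin{lemma}\label{lem:local}
There is an integer $s=s(k,g)\ge2$, bounded by a polynomial in $k$ and $g$, with the following property. Let $G$ be a $2$-connected simple signed graph with no $O_k$ minor, embedded in a surface of Euler genus $g$. Let $W$ be a set of $3s$ vertices. Suppose that, whenever $|X|<s$, the graph $G-X$ has a component $\beta(X)$ with more than $2s$ vertices of $W$. Then there are a set $Z$ with $|Z|<s$ and a block $B$ of $G-Z$ such that:
\begin{enumerate}
\item $m(B)\le s+2g$;
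\item every component of $G-Z-B$ has fewer than $s$ vertices of $W$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put
\[
\ell=(2k)^3,\qquad K=13\ell+g,\qquad t=8(12g+14)K+2.
\]
Let $h=c_0(t^2+g)$ for a large absolute integer $c_0$. Take $s>\max(h,p(h))$, and take the $h$-wall of Theorem~\ref{thm:wall}. By an \emph{odd facial cycle} we mean an odd cycle bounding a disc face of $G$.

\smallskip
\emph{Step 1: two flat pieces of the wall.}
Consider the embedding of the wall alone, ignoring its subdividing vertices. If it has $b$ bricks, then $|E|-|V|=b-1$ and $2|E|=6b+O(h)$. So it has at least $b+1-g$ disc faces. Each has length at least~6, with equality only if it is bounded by a brick. Hence all but $O(h+g)$ bricks bound disc faces of the wall.

Since $c_0$ is large, there are two disjoint $(10t)$-subwalls all of whose bricks do so. Their closed brick faces form two disjoint closed discs. Every odd facial cycle of $G$ avoids the interior of at least one of them.

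Fix one of the discs, $D$, and let $\mathcal F$ be the family of odd facial cycles avoiding its interior. In the interior of $D$, choose a central $t$-subwall $H$ and $2\ell$ disjoint concentric cycles of the wall that surround $H$ and avoid it. Call these cycles \emph{rings}. Let $A$ consist of $t$ vertices on the top path of $H$, one where each vertical path leaves $H$ upward. Define $\lambda$ using this set $A$.

\smallskip
\emph{Step 2: choosing odd faces greedily.}
Start with $Z_0=\emptyset$. Call $F\in\mathcal F$ \emph{available} if it avoids $Z_0$ and $\lambda(Z_0\cup F)\ge\lambda(Z_0)+2$. While available cycles exist, choose one by applying Lemma~\ref{lem:guards} to them. Add to $Z_0$ the vertices given by that lemma, and two vertices of the cycle that together raise the previous value of $\lambda(Z_0)$ by two.

By submodularity, a cycle never becomes available again. The chosen cycles are therefore disjoint, and the chosen pairs together form an independent set of the matroid. We claim that the process stops before $K$ cycles have been chosen. Suppose otherwise. Steps 3 and 4 will produce an $O_k$ minor.

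\smallskip
\emph{Step 3: attaching the cycles to a grid.}
There are $2K$ disjoint paths to $A$, two from each chosen cycle. Start each path at its last vertex on its own cycle. Place a new vertex in each of the $K$ faces, adjacent to the whole boundary cycle. Each new vertex and its two paths form a connected set, and these $K$ sets are disjoint.

The graph recording which sets are adjacent embeds in the surface. It has average degree at most $6(K+g)/K\le12$, so it has an independent set of size $\ell$. We obtain $\ell$ disjoint odd cycles and $2\ell$ disjoint paths to $A$ that meet these cycles only in their first vertices. Call those vertices \emph{roots}.

Stop each path when it first reaches the innermost ring. It has then met every ring and has not entered $H$. Let $J$ be the union of the shortened paths, the rings, and the $t$ vertical wall segments from $A$ up to the outermost ring. A set of fewer than $2\ell$ vertices misses a shortened path, a ring and a segment, and these three connect a root to $A$. By Menger's theorem, $J$ has $2\ell$ disjoint paths from the roots to $A$. They meet the odd cycles and $H$ only at their ends.

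Contract $H$ to a grid, and contract each odd cycle with its two paths to a double edge. The result is a $t\times t$ grid, with arbitrary parities, together with $\ell$ disjoint double edges whose ends lie in the top row.

\smallskip
\emph{Step 4: finding $O_k$.}
We use two standard devices for parity in walls; compare \cite{Reed,Thomassen}. View the double edges as intervals $[l_i,r_i]$ of the top row. Either $2k$ of them are pairwise disjoint, or more than $(2k)^2$ share a point. In the second case, the Erd\H{o}s--Szekeres theorem gives $2k$ of these with $l_1<\dots<l_{2k}$ and with $r_1,\dots,r_{2k}$ monotone.

In the first case, number the intervals from left to right and take $l_1,\dots,l_k$ as \emph{terminals}. Go from $l_i$ to $l_{i+1}$ through the double edge to $r_i$ and then along the top row. In the second case, take $l_1,l_3,\dots,l_{2k-1}$ as terminals, and use the routes
\[
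l_{2i-1}\to r_{2i-1}\to r_{2i}\to l_{2i}\to l_{2i+1},
\]
which alternate between double edges and segments of the top row. In both cases the routes are internally disjoint. After deletions and contractions, consecutive terminals are joined by double edges.

Now consider the part of the grid below row $k+2$. Suppose some $k\times k$ subgrid there has no odd cycle. Join the terminals, in order, to its top row by disjoint paths. Switch so that this subgrid and these paths are even. This gives an $O_k$ minor.

Otherwise every such subgrid contains an odd unit square. Lay out a coarse $k\times k$ grid with spacing $10k$, for which $t$ leaves ample room. Near the middle of each coarse edge, make a detour through an odd square, entering and leaving it at different corners. These detours can be chosen disjoint. Every coarse edge then contracts to a double edge, and again $O_k$ is a minor. This proves the claim of Step~2.

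\smallskip
\emph{Step 5: the block.}
When the process stops, $|Z_0|\le(12g+14)K$. Add the set $Y^+$ that Lemma~\ref{lem:separator} gives for $Z_0$. Do the same for the second disc, and let $Z$ be the union of all four sets. Then $|Z|\le t-2$. Every odd facial cycle either meets $Z$, or is separated by $Z$ and one further vertex from the set $A$ of one of the discs.

For each cut vertex $u$ of $\beta(Z)$, the component $\beta(Z\cup\{u\})$ selects one branch at $u$ of the block tree of $\beta(Z)$. Any two selected branches meet, because the corresponding components share a vertex of $W$. By the Helly property for subtrees, they have a common node. This node is a block $B$. If there are no cut vertices, take $B=\beta(Z)$. In either case,
\[
B-u\subseteq\beta(Z\cup\{u\})\qquad\text{for every vertex }u.
\]
Each component of $G-Z-B$ is disjoint from $\beta(Z\cup\{u\})$ for some $u$. This gives (2).

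Since $|Z|+1<t$, each $\beta(Z\cup\{u\})$ contains a whole vertical path through a vertex of $A$, for both choices of $A$. So $B$ contains no odd facial cycle of $G$.

Finally, we show that every odd disc of $B$ has a vertex of $Z$ in its interior. Suppose one does not. Since $G$ is $2$-connected, so is the part of $G$ in this closed disc. That part avoids $Z$ and shares a cycle with $B$, so it lies in $B$. Take a minimal odd disc inside it. If its interior met $G$, a path through the interior would split it into two discs, one of them odd. So it is a face, and $B$ contains an odd facial cycle, a contradiction. Lemma~\ref{lem:discs} now gives $m(B)\le|Z|+2g$, which proves (1).
\end{proof}

\subsection{Assembling the clique sum}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $k=k(G)+1$, let $s=s(k,g)$, and put $r=5s+2g+2$. We show that $\rho(G)\le r$. By Lemma~\ref{lem:fold}, we may pass to a $2$-connected simple subgraph, still called $G$, with a stress matrix $S$. We prove the following by induction on $|C|$.
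\begin{quote}
If $C$ is a connected vertex set with $|N(C)|\le3s$, then $G[C\cup N(C)]$ has a tree decomposition in which all bags have rank at most $r$ and some bag contains $N(C)$.
\end{quote}
The case $C=V$ finishes the proof. Write $W=N(C)$.

If $|W|<3s$, take the bag $W\cup\{y\}$ for some $y\in C$. Attach to it the decompositions for the components of $G[C]-y$. So assume $|W|=3s$.

Suppose some $X$ with $|X|<s$ leaves at most $2s$ vertices of $W$ in each component of $G-X$. Take the bag $W\cup(X\cap C)$. Each component $C'$ of $G[C]-X$ has $|N(C')|<3s$, so $C'\ne C$. Attach their decompositions to this bag.

Otherwise Lemma~\ref{lem:local} gives $Z$ and $B$. Define a quadratic form on $\RR^{V(B)}$ by minimizing $x^TSx$ over all extensions $x$ that vanish on $Z$. Let $S_B\succeq0$ be its matrix. Each component of $G-Z-B$ has at most one neighbor in $B$, so the minimization changes only diagonal entries. Thus $S_B$ is a stress matrix of $B$.

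Every $x\in\ker S$ that vanishes on $Z$ restricts to a vector of $\ker S_B$. Consequently, for $Y\subseteq V(B)$,
\[
\rk_S(Y\cup Z)\le|Z|+\rk_{S_B}Y.
\]
Take the decomposition of $B$ that Lemma~\ref{lem:kernel} gives for $S_B$. Replace each bag $Y$ by $W\cup((Y\cup Z)\cap C)$. With respect to $S$, the new bags have rank at most
\[
3s+|Z|+m(B)+2\le r.
\]

Let $C'$ be a component of $G[C]-Z-B$. Its neighbors consist of vertices of $Z$, at most one vertex of $B$, and fewer than $s$ further vertices of $W$. So $|N(C')|<3s$, which gives $C'\ne C$. Moreover, $N(C')$ lies in one of the new bags. Attaching the decomposition for each $C'$ to such a bag completes the induction.
\end{proof}

\section{Future work}\label{sec:future}

Corollary~\ref{cor:main} is proved only for a fixed surface. We expect that the surface is not needed.

\begin{conjecture}
There is a function $\varphi$ such that $\rho(G)\le\varphi(k(G))$ for every signed graph $G$.
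\end{conjecture}

Our argument uses the embedding to turn a large $K^=_{2,m}$ minor into many odd faces. Crossings along a single face can defeat this step. The first case to settle is a cylindrical grid with odd concentric cycles, together with short crossing paths along one boundary that create no odd cycles other than ones winding around the cylinder.

Two quantitative questions also remain. We made no attempt to optimize the exponent in Theorem~\ref{thm:main}, and we know only that $\rho(O_k)$ lies between $\sqrt k-2$ and $k+1$. It would also be interesting to close the factor of two between Theorems~\ref{thm:faces} and~\ref{thm:tight}.

\end{document}
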